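# A Sharp 120° Threshold for Mixed Sparse Linear Regression with Covariate-Dependent Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed sparse linear regression, each response comes from one of several unknown $k$-sparse signals in $\mathbb R^p$, and its label is hidden. For two signals of equal norm and labels independent of the Gaussian design, Arpino and Venkataramanan showed that efficient detection takes $O(k\log p)$ samples unless the signals are antipodal and equally likely. We determine how much of this survives when the labels may depend on the covariates.

If the angle between the signals is less than $120^\circ$, then $O(k\log p)$ samples suffice under every labelling rule. At every angle from $120^\circ$ to $180^\circ$, an explicit rule makes low-degree algorithms fail with $o(k^2\log p)$ samples, and this order is tight. Without noise we also resolve the critical window: at correlation $-\frac12+\eta$ the threshold has order $\min\{k/\eta^2,k^2\}\log p$. Under additional conditions we give matching algorithms for exact recovery. With three components, even independent random signals can be hard.

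## 1 Introduction

We study mixed sparse linear regression in which the choice of component may depend on the covariates.

**Definition 1.1 (G-MSLR).** Let $\beta_1,\dots,\beta_L\in\mathbb R^p$ be $k$-sparse unit vectors. A *gate* is a measurable map $g$ from $\mathbb R^p$ to probability vectors on $[L]$. We observe $n$ independent copies of $(x,y)$, collected as $(X,\mathbf y)$, where
$$x\sim N(0,I_p),\qquad \mathbb P(z=l\mid x)=g_l(x),\qquad y=\langle x,\beta_z\rangle+\sigma w,$$
and $w\sim N(0,1)$ is independent of $(x,z)$. Write $u_l=\langle x,\beta_l\rangle$. A *response gate* depends on $x$ only through $u=(u_1,\dots,u_L)$. A gate is *balanced* if $z$ is uniform.

Constant gates give the usual mixture. Covariate-dependent gates occur in mixtures of experts [JJ94] and under self-selection, where the potential outcomes determine which one is recorded [CDIZ23].

For two components and a constant gate, Arpino and Venkataramanan [AV23] found that the $k$-to-$k^2$ gap for detection occurs only when $\beta_1=-\beta_2$ and the labels are balanced. Elsewhere their algorithm CORR, which thresholds $X^\top\mathbf y$, succeeds with $O(k\log p)$ samples when the other parameters are fixed. They attributed the gap to a fragile symmetry of the signals.

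We ask how far their positive result extends without independent labels. The answer depends on the following property.

**Definition 1.2 (Masking).** A response gate is *masking* if $\mathbb E[u\mid u_z]=0$ almost surely.

Under a masking gate, no function of $y$ is correlated with any covariate. Whether such a gate exists depends only on the Gram matrix $\Gamma$ of the signals. Existence is not obvious, since the gate cannot alter any value and can only choose among the true responses.

**Signal Priors.** A tuple of signals is *$B$-flat* if the orthogonal projector onto its span has diagonal entries at most $B/k$. A *$(\Gamma,B)$-prior* is a distribution on $B$-flat tuples with Gram matrix $\Gamma$ that is invariant under permutations of the $p$ coordinates.

Signals with entries in $\{0,\pm k^{-1/2}\}$ are $B$-flat, with $B$ equal to $L$ divided by the least nonzero eigenvalue of $\Gamma$. For $L=2$, every angle is attained with $B=3$: spread $\beta_1+\beta_2$ and $\beta_1-\beta_2$ evenly over the two halves of a common support.

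**Notation.** Limits are as $p\to\infty$, and "with high probability" means with probability $1-o(1)$. The constants $c,C>0$ may change between lines. For $L=2$, put
$$\rho=\langle\beta_1,\beta_2\rangle,\qquad \eta=\max\{\rho+\tfrac12,0\},\qquad \mu=\tfrac12(\beta_1+\beta_2),\qquad \delta=\tfrac12(\beta_1-\beta_2).$$
The variables $s=\langle x,\mu\rangle$ and $d=\langle x,\delta\rangle$ are independent Gaussians with variances $a^2=(1+\rho)/2$ and $b^2=(1-\rho)/2$. We have $u_z=s+\zeta d$, where $\zeta=1$ if $z=1$ and $\zeta=-1$ otherwise. The angle $120^\circ$ corresponds to $\rho=-\frac12$, or $b^2=3a^2$.

### 1.1 Our Contributions

**Lower Bounds for Two Components.** A masking gate exists exactly when the angle is at least $120^\circ$. At the critical angle one such gate is
$$g_1^*(u)=\operatorname{clip}_{[0,1]}\Big(\frac{u_2}{u_1+u_2}\Big),\qquad g_2^*(u)=\operatorname{clip}_{[0,1]}\Big(\frac{u_1}{u_1+u_2}\Big).\tag{1}$$
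Strictly between $120^\circ$ and $180^\circ$, the gate can also be unbalanced. The single hard point of [AV23] therefore expands to a set of angles and mixing weights with nonempty interior.

**Algorithms for Two Components.** Without noise, replacing $\mathbf y$ by its signs in CORR gives a test that works at every angle below $120^\circ$. Together with a second-order test, it matches our lower bound throughout the critical window. Other tests reach the same angle at every fixed noise level.

**Lower Bounds and Algorithms for More Components.** Three orthogonal signals admit a masking gate, although two do not. For every fixed Gram matrix, the worst-case detection threshold has order $k^2\log p$ if a masking gate exists and $k\log p$ otherwise.

| Signals | Labels | Low-degree lower bound | Efficient detection |
|---|---|---|---|
| Two, not antipodal [AV23] | independent | | $k\log p$ |
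| Two, antipodal [AV23] | independent, balanced | $k^2/\log p$ | |
| Two, angle $<120^\circ$ | worst gate | $k\log p$ | $k\log p$ |
| Two, $\rho=-\frac12+\eta$, $\sigma=0$ | worst gate | $\min\{k/\eta^2,k^2\}\log p$ | same order |
| Two, angle $\ge120^\circ$ | worst gate | $k^2\log p$ | $k^2\log p$ |
| Three or more, orthogonal | worst gate | $k^2\log p$ | $k^2\log p$ |

*Table 1. Orders of the sample thresholds for flat signals at fixed noise. The last four rows are proved here.*

### 1.2 Connections to Previous Work

Evidence of hardness for the antipodal mixture comes from statistical queries [FLWY18], reductions [BB20] and low-degree polynomials [AV23]. Mazumdar and Pal [MP22] studied support recovery for mixtures of binary signals. These works take the labels to be independent of the design.

Algorithms with dependent labels have been developed for self-selection by a maximum [CDIZ23, GM24] and for mixtures of linear experts [CVD26]. For sparse max-affine regression, Kanj, Kim and Lee [KKL24] initialize with order $k^2\log^4p$ samples. We know of no earlier result that identifies the signals for which dependent labels can force a quadratic dependence on $k$.

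The role of the condition $\mathbb E[x\mid y]=0$ is well known. It is the failure case of sliced inverse regression [Li91], and it underlies the generative exponent and its multi-index versions [DPLB24, TDD+24, DLB25]. Sparse single-index lower bounds of this kind appear in [CWL+25]. Our Lemma A.1 adapts the Hermite calculation of [DPLB24, DLB25] and the overlap method used for sparse PCA [DKWB19]. The new part is deciding when selection among linear responses can produce this condition.

Our algorithms use the sign statistic from one-bit compressed sensing [PV13] and the identity $(u_z-s)^2=d^2$ behind the convex program of [CYC14]. They also use conditioning on a distant slab as in [GM24], robust $\ell_1$ decoding as in [KP19], and the small-ball method [Men15].

### 1.3 The Low-Degree Method

For distributions $\mathbb P,\mathbb Q$ of $(X,\mathbf y)$, define
$$1+\chi^2_{\le D}=\sup_f\frac{(\mathbb E_{\mathbb P}f)^2}{\mathbb E_{\mathbb Q}f^2}.$$
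Here $f$ ranges over polynomials of degree at most $D$ in $X$ whose coefficients are arbitrary square-integrable functions of $\mathbf y$. This class contains the polynomials used in [AV23].

A bound $\chi^2_{\le D}=o(1)$ with $D=\omega(\log p)$ is standard evidence that detection needs superpolynomial time, and more precisely time $\exp(\tilde\Omega(D))$ [Hop18, KWB22]. Our bounds on $\chi^2_{\le D}$ are unconditional, and "hard" always refers to them. Their extension to all algorithms is conjectural. It should not be assumed for discrete signals with zero or exponentially small noise, where lattice methods apply [GKZ21].

## 2 Main Results

### 2.1 Lower bounds for two components

**Definition 2.1 (Detection).** Under $\mathbb P$, the data follow G-MSLR. Under $\mathbb Q$, the matrix $X$ and the vector $\mathbf y$ have the same marginal laws as under $\mathbb P$ and are independent. A test achieves *strong detection* if both error probabilities tend to zero.

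In lower bounds, the signals are drawn from a prior and the response gate is known as a function of $u$. In upper bounds, the signals are arbitrary and the gate is unknown.

**Theorem 2.2 (The critical angle).** Let $L=2$. A masking gate exists if and only if $\rho\le-\frac12$, and it can then be chosen balanced. If $-1<\rho<-\frac12$, every value in some open interval around $\frac12$ occurs as $\mathbb P(z=1)$ for a masking gate.

**Theorem 2.3 (Low-degree lower bound).** Fix $\epsilon,B>0$ and let $k\le p^{1/2-\epsilon}$. There is $c=c(\epsilon,B)>0$ with the following property. For every $\rho\in[-1,1]$, which may depend on $p$, there is a balanced response gate such that
$$\eta^2n\le ck\log p,\quad D\le\min\Big\{n,\frac{ck^2\log^2p}{n}\Big\}\qquad\Longrightarrow\qquad\chi^2_{\le D}=O(p^{-\epsilon}).$$
This holds for every $\sigma\ge0$ and every $(\Gamma,B)$-prior with $\Gamma_{12}=\rho$.

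Define
$$n_{\rm alg}=\min\{k/\eta^2,\;k^2\}\log p.$$
If $n=o(n_{\rm alg})$ and $n=\omega(\log p)$, the theorem permits $D=\omega(\log p)$. At $\rho=-1$ the gate is a fair coin. There, at fixed noise, the theorem extends the range $n=o(k^2/\log p)$ of [AV23] to $n=o(k^2\log p)$. Unlike [AV23], we do not track the additional cost as $\sigma\to\infty$.

Proposition B.1 shows that, for fixed $\rho$ and $\sigma$, estimating the signals to small constant error is at least as hard as detection.

### 2.2 Algorithms for two components

**Definition 2.4 (SIGN-CORR).** Reject $\mathbb Q$ if $\|X^\top\operatorname{sign}(\mathbf y)\|_\infty\ge2\sqrt{n\log p}$.

**Theorem 2.5 (Detection under every gate).** Let $L=2$.

(a) If $\sigma=0$, $\eta>0$ and $n\ge128\,k\log p/\eta^2$, then SIGN-CORR achieves strong detection. This holds even if the labels are chosen after seeing all of $X$.

(b) If $\rho\le-\frac13$ and $n\ge C(\sigma)k^2\log p$, strong detection is possible in time $O(np^2)$.

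(c) For fixed $\rho>-\frac12$ and $\sigma\ge0$, if $n\ge C(\rho,\sigma)k\log p$, strong detection is possible in time $O(np)$.

By (a) and (b), $O(n_{\rm alg})$ samples suffice without noise, uniformly in $\rho$. By (b) and (c), the transition is at $120^\circ$ for every fixed noise level.

**Remark 2.6.** The correlations used by CORR can vanish before $120^\circ$. Selecting the response of smaller magnitude gives $\mathbb E[sy]=a^2-2ab/\pi$, whereas a fair coin gives $a^2$. Both rules give $\mathbb E[dy]=0$. A mixture of them therefore has $\mathbb E[xy]=0$ at every angle of at least $2\arctan(\pi/2)\approx115.04^\circ$.

For exact recovery we use exact arithmetic and count linear programs and eigenvector computations as polynomial time.

**Theorem 2.7 (Exact recovery).** Fix $\gamma\in(0,1)$ and $B$. Let $L=2$ and $\sigma=0$. Suppose that the signals are $B$-flat and that the gate is an unknown response gate with $\gamma\le\mathbb P(z=1)\le1-\gamma$. A polynomial-time algorithm returns $\{\beta_1,\beta_2\}$ with high probability in each of the following cases, where $C=C(\gamma,B)$.

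(a) $\rho\ge-\frac12+\gamma$, $n\ge Ck\log p$, and
$$\sum_{j:\ |\mu_j|\ge\gamma/\sqrt k}\delta_j^2\ \ge\ \gamma^2.\tag{2}$$

(b) $\rho\le-\frac13$ and $n\ge Ck^2\log p$.

**Remark 2.8.** A condition such as (2) is needed. Padding both signals of an antipodal instance with the same vector gives a hard recovery problem in which $\mu$ and $\delta$ have disjoint supports. This is the reduction used in [AV23] for partially symmetric signals, and it produces only pairs with equal supports.

Signals with entries in $\{0,\pm k^{-1/2}\}$ whose supports differ in $\Omega(k)$ places satisfy (2). Below $120^\circ$ they are therefore easy to recover even when a constant fraction of their entries cancel.

### 2.3 Lower bounds for more components

**Theorem 2.9.** Fix $L,\epsilon,B$ and let $k\le p^{1/2-\epsilon}$.

(a) There is $c>0$ such that, for every masking gate, every $(\Gamma,B)$-prior and every $\sigma\ge0$, we have $\chi^2_{\le D}=O(p^{-\epsilon})$ whenever $D\le\min\{n,ck^2\log^2p/n\}$. If also $n\le ck\log p$, this holds for every response gate.

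(b) The matrix $\Gamma=I_L$ admits a balanced masking gate if and only if $L\ge3$.

For example, draw three signals independently and uniformly from the $k$-sparse unit vectors with entries in $\{0,k^{-1/2}\}$. Their supports are disjoint with probability $1-O(k^2/p)$. Conditioned on this event, they follow an $(I_3,1)$-prior. Thus independent nonnegative signals can exhibit the full $k$-to-$k^2$ gap.

### 2.4 Algorithms for more components

**Theorem 2.10.** Fix $L,\Gamma,\sigma$. There is a constant $C$ such that strong detection is possible under every gate:

(a) in time $O(np^2)$, if $n\ge Ck^2\log p$;

(b) in time $O(np)$, if $n\ge Ck\log p$ and $\Gamma$ admits no masking gate;

(c) by exhaustive search, if $n\ge Ck\log p$.

By (a), no gate can improve the order of our $k^2\log p$ lower bounds. By (c), the obstruction is computational.

## 3 Proof Ideas

**The Critical Angle.** When $|s|>|d|$, both responses have the sign of $s$, so the gate cannot affect $\operatorname{sign}(u_z)$. This event carries a fraction $a$ of $\mathbb E|s|$. If $a>\frac12$, which means that the angle is below $120^\circ$, no gate can cancel the correlation between $s$ and $\operatorname{sign}(u_z)$.

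At $a=\frac12$, the gate (1) cancels the correlation of $s$ with every function of $u_z$. The reason is that, given $u_1$, the product $(u_1+u_2)g_1^*(u)$ is an odd function of an independent centered Gaussian. At larger angles, the gate treats the excess variance of $d$ as noise.

**Low-Degree Lower Bounds.** Masking removes the first Hermite coefficient. Two draws from the prior that share $J$ coordinates then have correlation $O(J^2/k^2)$ per sample, rather than $O(J/k)$. Just below $120^\circ$, we make the first coefficient $O(\eta)$, which gives the term $k/\eta^2$.

**The Algorithms.** Compactness of the set of gates reduces detection to finitely many moments. For recovery, we first find a direction correlated with $\delta$. Far out in that direction, the two components produce responses in separate intervals. This identifies most labels there, and robust sparse regression then recovers one signal exactly.

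## 4 Discussion

The hard regime of [AV23] is narrow because of the assumption on the labels. Without that assumption, it covers a third of all angles for two components and includes typical independent signals for three.

The dependence must be strong in the tails. Suppose $\rho>-1$ and $g_1,g_2\ge\gamma>0$ everywhere. The gate then uses a fair coin with probability $2\gamma$, so
$$\mathbb E[s;u_z>\tau]\ge2\gamma\,\mathbb E[s;u_1>\tau]-2\,\mathbb E[\max\{-s,0\};u_1>\tau].$$
Since $s\mid u_1\sim N(a^2u_1,a^2b^2)$, this is positive for large $\tau$. Such a gate is never masking.

Several questions remain open: the masking region for unequal norms, the critical angle for $L\ge3$ equiangular signals, and the critical window with noise. We also do not know whether Theorem 2.7(a) holds for gates that depend on directions outside the span of the signals.

## Appendix A. Proofs of Low-Degree Lower Bounds

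### A.1 Low-degree analysis for general response gates

Let $q\le L$ be the rank of $\Gamma$, and fix $W\in\mathbb R^{L\times q}$ with $W^\top\Gamma W=I_q$. The columns of $U=[\beta_1,\dots,\beta_L]W$ form an orthonormal basis of the span of the signals. Put $\xi=U^\top x=W^\top u$. For a fixed response gate, the law of $(\xi,y)$ does not depend on $U$. Define
$$\lambda=\mathbb E\big\|\mathbb E[\xi\mid y]\big\|^2\le q.$$
By Jensen's inequality, adding noise cannot increase $\lambda$. In particular, masking gates have $\lambda=0$ for every $\sigma$.

**Lemma A.1.** For a response gate, a $(\Gamma,B)$-prior and $1\le D\le n$,
$$1+\chi^2_{\le D}\le\exp\Big(\frac{L^2k^2}{p}e^{\kappa}\Big),\qquad \kappa=\frac Bk\big(\lambda n+2q\sqrt{nD}\big).$$

*Proof.* In any dimension, define the symmetric Hermite tensors by
$$e^{\langle v,\xi\rangle-\|v\|^2/2}=\sum_{t\ge0}\frac{\langle H_t(\xi),v^{\otimes t}\rangle}{\sqrt{t!}}.$$
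For a standard Gaussian argument, $A\mapsto\langle A,H_t\rangle$ is an isometry from symmetric tensors into $L^2$, and different orders are orthogonal. Hence $h_t(y)=\mathbb E[H_t(\xi)\mid y]$ satisfies $\mathbb E\|h_t\|^2\le q^t$. Also $\mathbb E\|h_1\|^2=\lambda$.

Given $U$, the component of $x$ orthogonal to its columns is independent of $(\xi,y)$. The generating function therefore gives $\mathbb E[H_t(x)\mid y,U]=U^{\otimes t}h_t(y)$.

Every admissible $f$ has an expansion
$$f=\sum_{t_1+\dots+t_n\le D}\Big\langle A_{\mathbf t}(\mathbf y),\bigotimes_iH_{t_i}(x_i)\Big\rangle,\qquad \mathbb E_{\mathbb Q}f^2=\sum_{\mathbf t}\mathbb E\|A_{\mathbf t}\|^2,$$
where each $A_{\mathbf t}$ is symmetric within blocks. Under $\mathbb P$, the vector $\mathbf y$ is independent of $U$, and the rows of $X$ are independent given $(U,\mathbf y)$. Thus
$$\mathbb E_{\mathbb P}f=\sum_{\mathbf t}\mathbb E_{\mathbf y}\Big\langle A_{\mathbf t}(\mathbf y),\ \mathbb E_U\bigotimes_iU^{\otimes t_i}h_{t_i}(y_i)\Big\rangle.$$
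Let $U'$ be an independent copy of $U$. By Cauchy–Schwarz,
$$1+\chi^2_{\le D}\le\mathbb E_{U,U'}\sum_{t_1+\dots+t_n\le D}\prod_ic_{t_i},\qquad c_t=\mathbb E_y\big\langle h_t,(U^\top U')^{\otimes t}h_t\big\rangle.\tag{3}$$
No likelihood ratio is needed, so this also covers $\sigma=0$.

Let $J$ count the rows that are nonzero in both $U$ and $U'$. Flatness gives $\|U^\top U'\|_{\rm op}\le r:=BJ/k$. Hence $c_0=1$, $|c_1|\le\lambda r$ and $|c_t|\le(qr)^t$. For any $\theta\in(0,1]$, the inner sum in (3) is at most
$$\theta^{-D}\Big(1+\lambda r+\sum_{t\ge2}(\theta qr)^t\Big)^n.$$
Put $\omega=\frac12\sqrt{D/n}\le\frac12$.

- If $qr\le\omega$, take $\theta=1$. The logarithm of the bound is at most $n\lambda r+2n(qr)^2\le n\lambda r+qr\sqrt{nD}$.
- If $qr>\omega$, take $\theta=\omega/(qr)$. The logarithm is at most $D(qr/\omega-1)+n\lambda r+D/2\le n\lambda r+2qr\sqrt{nD}$.

So (3) is at most $\mathbb Ee^{\kappa J}$. Each matrix has at most $Lk$ nonzero rows, and permutation invariance gives $\mathbb E\binom Jj\le\binom{Lk}j(Lk/p)^j$. Therefore
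$$\mathbb Ee^{\kappa J}=\sum_{j\ge0}(e^\kappa-1)^j\,\mathbb E\binom Jj\le\exp(e^\kappa L^2k^2/p).\qquad\blacksquare$$

*Proof of Theorem 2.9(a).* In both cases $\lambda n\le Lck\log p$ and $\sqrt{nD}\le\sqrt c\,k\log p$. For small $c$ this gives $\kappa\le\epsilon\log p$. Hence $\chi^2_{\le D}\le\exp(L^2p^{-\epsilon})-1$. ∎

### A.2 Special case: two components

**Lemma A.2 (The obstruction).** Let $\eta>0$ and put $V=(|s|/a)\operatorname{sign}(|s|-|d|)$. Almost surely, $(s/a)\operatorname{sign}(u_z)\ge V$ for both values of $z$. Moreover, $\mathbb EV\ge\eta/2$.

*Proof.* If $|s|>|d|$, both responses have the sign of $s$. Otherwise use the lower bound $-|s|/a$.

Write $(s/a,d/b)=R(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ uniform and independent of $R$. The case $b=0$ is immediate. Since $a^2+b^2=1$, the event $|s|>|d|$ is $|\sin\vartheta|<a$. This event carries a fraction $a$ of $\mathbb E|\cos\vartheta|$. Using $4a^2-1=2\eta$ and $a\le1$, we get
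$$\mathbb EV=\sqrt{\frac2\pi}\,(2a-1)=\sqrt{\frac2\pi}\,\frac{2\eta}{2a+1}\ge\frac\eta2.\qquad\blacksquare$$

**Lemma A.3 (The critical gate).** If $(u_1,u_2)$ is centered Gaussian with equal positive variances and correlation $-\frac12$, then the gate (1) is balanced and masking.

*Proof.* The variable $r=u_2+u_1/2$ is a centered Gaussian independent of $u_1$. For $u_1>0$, formula (1) gives
$$(u_1+u_2)g_1^*(u)=\begin{cases}u_2=r-u_1/2,&r>u_1/2,\\0,&|r|\le u_1/2,\\u_1+u_2=r+u_1/2,&r<-u_1/2.\end{cases}$$
This is an odd function of $r$. The same holds for $u_1<0$, since $g^*(-u)=g^*(u)$. So $\mathbb E[(u_1+u_2)g_1^*(u)\mid u_1]=0$, and likewise with the indices exchanged. For bounded $F$,
$$\mathbb E[(u_1+u_2)F(u_z)]=\sum_{l=1}^2\mathbb E[F(u_l)(u_1+u_2)g_l^*(u)]=0.$$
Exchanging the indices preserves the joint law and $u_z$, and negates $u_1-u_2$. Hence $\mathbb E[(u_1-u_2)F(u_z)]=0$ and $z$ is uniform. ∎

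*Proof of Theorem 2.2.* Lemma A.2 rules out masking when $\rho>-\frac12$. Lemma A.3 covers $\rho=-\frac12$, and a fair coin covers $\rho=-1$.

Let $-1<\rho<-\frac12$, so that $b^2>3a^2>0$. On an extended probability space, write $d=d'+t$, where $s,d',t$ are independent centered Gaussians and $\operatorname{Var}d'=3a^2$. Draw $z$ by applying $g^*$ to $(s+d',s-d')$. This defines a response gate, because $d'$ can be sampled from its conditional law given $d$.

Put $y'=s+\zeta d'$. Lemma A.3 gives $\mathbb E[s\mid y']=0$. The variable $t$ is symmetric and independent of $(s,d',\zeta)$, so $\zeta t$ is independent of $(s,y')$. Since $u_z=y'+\zeta t$, we obtain $\mathbb E[s\mid u_z]=0$. The symmetry $(d',t,\zeta)\mapsto(-d',-t,-\zeta)$ shows that $\mathbb E[d\mid u_z]=0$ and that the gate is balanced.

It remains to change the mixing weight. The gate just constructed is
$$g_1=\mathbb E\Big[\operatorname{clip}_{[0,1]}\Big(\frac12-\frac{d'}{2s}\Big)\,\Big|\,s,d\Big].$$
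For $u$ in a compact set, both signs of $d'$ have conditional probability bounded below. So $g_1$ is bounded away from $0$ and $1$ there.

Choose bounded functions $e_0,e_1$ supported on $[-1,1]$ with
$$\int e_0=1,\quad\int ve_0=\int v^2e_0=0,\qquad\int e_1=0,\quad\int ve_1=1.$$
Define
$$G(v,v')=e_0(v)e_0(v')+ve_0(v)e_1(v')+e_1(v)v'e_0(v').$$
Then $G$ is symmetric, $\iint G=1$, and $\int(v'-v)G(v,v')\,dv'=0$ for every $v$.

Let $f$ be the density of $u$. For small $|\alpha|$, the pair $(g_1+\alpha G/f,\ g_2-\alpha G/f)$ is a gate with $\mathbb P(z=1)=\frac12+\alpha$. By the symmetry of $G$, the change in $\mathbb E[u_1F(u_z)]$ is
$$\alpha\iint v\,\big(F(v)-F(v')\big)G(v,v')=\alpha\iint F(v)(v-v')G(v,v')=0.$$
The same calculation applies to $u_2$, so the new gate is masking. ∎

**Lemma A.4 (Approximate masking).** For every $\rho$, some balanced response gate has $\lambda\le C\eta^2$, where $C$ is absolute.

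*Proof.* If $\eta=0$, use Theorem 2.2. If $\eta>\frac12$, use a fair coin and $\lambda\le2$. We may therefore assume $-\frac12<\rho\le0$.

We first show that the density $f_*$ of $u_z$ in Lemma A.3, with unit variances, has finite Fisher information $I_*$. The density of $u$ is proportional to $\exp(-\frac23(u_1^2+u_1u_2+u_2^2))$, which is invariant under $u_2\mapsto-u_1-u_2$. It follows that $f_*$ is even and that, for $v>0$,
$$f_*(v)=C\int_0^\infty\Big(1+\frac r{v+r}\Big)e^{-\frac23(v^2+vr+r^2)}\,dr.$$
Let $R_v$ have density proportional to $e^{-\frac23(vr+r^2)}$ on $(0,\infty)$. The factor in parentheses lies in $[1,2]$, so differentiation gives
$$\frac{|f_*'(v)|}{f_*(v)}\le\mathbb E\Big[\frac1{v+R_v}+\frac43(2v+R_v)\Big]\le C\big(1+v+\log_+(1/v)\big).$$
The last step uses two facts: $\mathbb ER_v$ decreases in $v$, and the density of $R_v$ is uniformly bounded for $v\le1$. Now $f_*$ is continuous at zero and at most twice the standard Gaussian density. Hence it is absolutely continuous and $I_*<\infty$.

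Write $s=s'+t$, where $s',t,d$ are independent centered Gaussians with
$$\operatorname{Var}s'=b^2/3,\qquad\operatorname{Var}t=a^2-b^2/3=2\eta/3.$$
Apply $g^*$ to $(s'+d,s'-d)$. As before, this is a balanced response gate with $\mathbb E[d\mid u_z]=0$.

Put $y'=s'+\zeta d$, so that $u_z=y'+t$. We have $\mathbb E[s'\mid y']=0$, and $t$ is independent of $(s',y')$. By scaling, $y'$ has Fisher information $3I_*/(4b^2)$. For smooth compactly supported $F$, integration by parts in $t$ and then in $y'$ gives
$$|\mathbb E[sF(u_z)]|=|\mathbb E[tF(y'+t)]|=\frac{2\eta}3\,|\mathbb EF'(y'+t)|\le\frac{2\eta}3\sqrt{\frac{3I_*}{4b^2}}\;\|F(u_z)\|_{L^2}.$$
Such $F$ are dense in $L^2$ of the law of $u_z$. Taking $\xi=(s/a,d/b)$, we obtain $\lambda\le\eta^2I_*/(3a^2b^2)$. Finally, $a^2b^2\ge3/16$. ∎

*Proof of Theorem 2.3.* Use the gate of Lemma A.4 in Lemma A.1. The hypotheses give $\kappa\le B(Cc+4\sqrt c)\log p$. This is at most $\epsilon\log p$ for small $c$, so $\chi^2_{\le D}\le\exp(4p^{-\epsilon})-1$. ∎

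### A.3 Special case: orthogonal signals

*Proof of Theorem 2.9(b).* Masking is impossible for $L=1$, and Theorem 2.2 rules it out for $L=2$. For $L>3$, choose a uniformly random triple and apply the gate for $L=3$ to it. The responses outside the triple are centered and independent of the output. It remains to treat $L=3$.

Let $S=u_1+u_2+u_3$. We construct a gate that commutes with permutations, is invariant under $u\mapsto-u$, and satisfies
$$\mathbb E[Sg_l(u)\mid u_l]=0\qquad(l=1,2,3).\tag{4}$$
Such a gate is balanced. It is also masking, since $\mathbb E[u_jF(u_z)]=\frac13\mathbb E[SF(u_z)]=0$ for bounded $F$.

Condition on the magnitudes of the $u_j$. Put $T=\sum_j|u_j|$ and $c_j=T-2|u_j|$. Then $\sum_jc_j=T$, and any two of the $c_j$ have a positive sum.

Up to a global sign, there are four sign patterns. In $P_0$ all signs agree, and in $P_j$ the sign of $u_j$ differs from the other two. These patterns are equally likely, even given $u_l$. The quantity $S\operatorname{sign}(u_l)$ equals $T$ on $P_0$, equals $-c_l$ on $P_l$, and equals $c_j$ on the other $P_j$. So (4) follows from
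$$Tg_l(P_0)-c_lg_l(P_l)+\sum_{j\in[3]\setminus\{l\}}c_jg_l(P_j)=0.\tag{5}$$

If all $c_j\ge0$, choose label $j$ on $P_j$, and choose label $l$ with probability $c_l/T$ on $P_0$. Then (5) reads $c_l-c_l=0$.

Otherwise exactly one $c_j$ is negative, say $c_1=-2e$ with $e>0$. Then $c_2,c_3>2e$, and we use these probabilities:

| Pattern | $g_1$ | $g_2$ | $g_3$ |
|---|---|---|---|
| $P_0$ | $0$ | $(c_2-e)/T$ | $(c_3-e)/T$ |
| $P_1$ | $0$ | $1/2$ | $1/2$ |
| $P_2$ | $0$ | $1-e/c_2$ | $e/c_2$ |
| $P_3$ | $0$ | $e/c_3$ | $1-e/c_3$ |

Each row is a probability vector. Equation (5) is trivial for $l=1$. For $l=2,3$ it reads $(c_l-e)-(c_l-e)-e+e=0$. The rule has the required symmetries. ∎

## Appendix B. Reduction from Detection to Recovery

**Proposition B.1.** Fix $L,\Gamma,\sigma$. There is $c_0>0$ such that the following holds for every gate. Suppose a polynomial-time estimator uses $n\to\infty$ samples and, with high probability, estimates every signal within $\ell_2$ error $c_0$ up to relabelling. Then a polynomial-time test achieves strong detection from $2n$ samples.

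We use a compactness lemma, which also underlies the detection algorithms.

**Lemma B.2.** Fix $L,\Gamma,\sigma$ and a vector-valued polynomial $\psi$ on $\mathbb R^L$. Suppose no response gate has $\mathbb E[\psi(u)\mid u_z]=0$ almost surely. Then there are $j_0$ and $c>0$ such that every gate, in every dimension $p$, satisfies
$$\max_{0\le j\le j_0}\big\|\mathbb E[y^j\psi(u)]\big\|_\infty\ge c.$$
The hypothesis always holds for $\psi(u)=\|u\|^2-L$.

*Proof.* Replacing $g(x)$ by $\mathbb E[g(x)\mid u]$ preserves the law of $(u,y)$. So it suffices to consider response gates. They form a bounded, closed, convex subset of $L^2(N(0,\Gamma);\mathbb R^L)$, which is weakly compact. Each map
$$g\mapsto\mathbb E[y^j\psi(u)]=\sum_l\mathbb E[g_l(u)(u_l+\sigma w)^j\psi(u)]$$
is weakly continuous.

Suppose the conclusion fails. For each $j_0$, the gates whose moments vanish up to order $j_0$ then form a nonempty compact set. These sets are nested, so all moments vanish for some gate. By the binomial theorem and induction, this gate has $\mathbb E[u_z^j\psi(u)]=0$ for all $j$.

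Since $|u_z|\le\|u\|$, the function $t\mapsto\mathbb E[e^{itu_z}\psi(u)]$ is entire. All its Taylor coefficients vanish. Uniqueness of Fourier transforms gives $\mathbb E[\psi(u)\mid u_z]=0$, a contradiction.

For the last claim, note that $\|u\|^2-L>0$ on the event $\{u_z^2>L\}$. This event contains $\{\min_lu_l^2>L\}$, which has positive probability. ∎

*Proof of Proposition B.1.* Run the estimator on the first $n$ samples, stopping at its time bound. Normalize its outputs to unit vectors $\hat\beta_l$, using arbitrary unit vectors if it fails. Put $\hat\psi(x)=\sum_l(\langle x,\hat\beta_l\rangle^2-1)$.

Under $\mathbb Q$, a fresh sample satisfies $\mathbb E[y^j\hat\psi(x)]=0$ for all $j$. Under $\mathbb P$, successful estimation puts $\hat\psi$ within $CLc_0$ of $\|u\|^2-L$ in $L^2$. For small $c_0$, Lemma B.2 and Cauchy–Schwarz then give $|\mathbb E[y^j\hat\psi(x)]|\ge c/2$ for some $j\le j_0$.

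These statistics have bounded variance. By Chebyshev's inequality, their averages over the remaining $n$ samples distinguish the hypotheses. ∎

## Appendix C. Proofs for Efficient Algorithms

We use the median-of-means estimator [LM19] in the following form. Given $M$ statistics of variance at most $V$ and $n\ge C\log(Mp)$ samples, it estimates all their means within $C\sqrt{V\log(Mp)/n}$ with probability at least $1-1/p$.

We apply it to products of a fixed power of $y$ with a polynomial in at most two standard Gaussian variables. By Cauchy–Schwarz, these have bounded variance under both hypotheses, uniformly over gates.

### C.1 Detection

*Proof of Theorem 2.10.* For (b), apply Lemma B.2 with $\psi(u)=u$. For some $j\le j_0$ and some $l$, we have $|\langle\beta_l,\mathbb E[y^jx]\rangle|\ge c$. Since $\|\beta_l\|_1\le\sqrt k$, some coordinate of $\mathbb E[y^jx]$ has magnitude at least $c/\sqrt k$. All these means vanish under $\mathbb Q$. Estimating them within $c/(3\sqrt k)$ takes $O(k\log p)$ samples.

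For (a), take $\psi(u)=\|u\|^2-L$ and put $M_j=\mathbb E[y^j(xx^\top-I)]$. For some $j\le j_0$ and some $l$, we have $|\beta_l^\top M_j\beta_l|\ge c/L$. So an entry of $M_j$ has magnitude at least $c/(Lk)$, whereas $M_j=0$ under $\mathbb Q$. Entrywise estimation takes $O(k^2\log p)$ samples.

For (c), take a $\frac14$-net of the unit sphere on each set of $k$ coordinates. The union has at most $(9p)^k$ points. For a symmetric matrix, the largest absolute value of its quadratic form on such a net is at least half its operator norm. Hence some net point $v$ has $|v^\top M_jv|\ge c/(2L)$. Estimating $\mathbb E[y^j(\langle x,v\rangle^2-1)]$ to constant accuracy at all net points takes $O(k\log p)$ samples. ∎

*Proof of Theorem 2.5.* For (a), under $\mathbb Q$ the vector $X^\top\operatorname{sign}(\mathbf y)/\sqrt n$ is standard Gaussian. So the test rejects with probability at most $2/p$.

Under $\mathbb P$, the unit vector $\mu/a$ is $2k$-sparse. For every choice of labels, Lemma A.2 gives
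$$\sqrt{2k}\,\|X^\top\operatorname{sign}(\mathbf y)\|_\infty\ge\sum_i\frac{s_i}a\operatorname{sign}(y_i)\ge\sum_iV_i.$$
The $V_i$ depend only on $X$. They are independent and sub-Gaussian, with mean at least $\eta/2$. Their sum is at least $n\eta/4$ with probability $1-e^{-cn\eta^2}$. The assumption on $n$ gives $n\eta/(4\sqrt{2k})\ge2\sqrt{n\log p}$, so the test rejects.

For (b), let $M=\mathbb E[y^2(xx^\top-I)]$, which does not depend on $\sigma$. We have $u_z^2=s^2+d^2+2\zeta sd$, and $s,d$ are independent. Therefore
$$\delta^\top M\delta=2b^4+2\,\mathbb E[\zeta sd(d^2-b^2)]\ge2b^4-2\sqrt{2/\pi}\,a\cdot\sqrt2\,b^3.$$
If $\rho\le-\frac13$, then $a\le b/\sqrt2$ and $b^2\ge\frac23$. It follows that
$$(\delta/b)^\top M(\delta/b)\ge2b^2\big(1-\sqrt{2/\pi}\big)\ge\tfrac14.\tag{6}$$
So some entry of $M$ has magnitude at least $1/(8k)$, and entrywise estimation proves (b).

Part (c) follows from Theorems 2.2 and 2.10(b). ∎

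### C.2 Recovery from a correlated direction

**Lemma C.1 (Decoding on arbitrary subsets).** For $\theta\in(0,1]$ there are $\kappa,\epsilon_0>0$, depending only on $\theta$, with the following property. Let $x_1,\dots,x_N$ be independent standard Gaussians, either unconditioned or all conditioned on $\langle x_i,v\rangle\in[\tau,\tau+1]$. Here $v$ is a fixed unit vector and $\tau\ge1$.

If $N\ge C(\theta,\tau)k\log p$, then with high probability the following holds simultaneously for all $k$-sparse $\beta$, all $I\subseteq[N]$ with $|I|\ge\theta N$, and all responses. If $y_i=\langle x_i,\beta\rangle$ for all but at most $\epsilon_0N$ indices in $I$, then $\beta$ is the unique minimizer of
$$\beta'\mapsto\frac1N\sum_{i\in I}|y_i-\langle x_i,\beta'\rangle|+\frac\kappa{4\sqrt k}\|\beta'\|_1.\tag{7}$$

*Proof.* Put $\|h\|_*^2=\mathbb E\langle x_1,h\rangle^2\ge\|h\|_2^2$, and let
$$K=\{h:\ \|h\|_*\le1,\ \|h\|_1\le8\sqrt k\}.$$

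*An upper bound.* With high probability, a standard Gaussian $N\times p$ matrix $G$ satisfies $\|Gh\|_2\le2\sqrt N\|h\|_2$ for $h=v$ and for all $k$-sparse $h$. Splitting a vector into blocks of $k$ entries in decreasing order of magnitude gives
$$\|Gh\|_2\le2\sqrt N\big(\|h\|_2+\|h\|_1/\sqrt k\big)\le18\sqrt N\qquad(h\in K).$$
In the conditioned case, write $X=G-Gvv^\top+tv^\top$ with $t\in[\tau,\tau+1]^N$. There we have $(\tau+1)|\langle v,h\rangle|\le2\|h\|_*$. In both cases,
$$\|Xh\|_2\le22\sqrt N\qquad(h\in K).\tag{8}$$

*A lower bound.* Every real log-concave variable $Z$ with $\mathbb EZ^2=1$ satisfies $\mathbb P(|Z|\le r)\le C_0r$ for an absolute $C_0$ [CW01, Theorem 8]. Take $r=\theta/(8C_0)$ and $\phi(t)=\max\{r-|t|,0\}$. The variable $\langle x_1,h\rangle$ is log-concave, so $\mathbb E\phi(\langle x_1,h\rangle)\le r\theta/8$ when $\|h\|_*=1$.

By symmetrization and contraction, with independent random signs $\varepsilon_i$,
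$$\mathbb E\sup_{h\in K}\Big|\frac1N\sum_i\phi(\langle x_i,h\rangle)-\mathbb E\phi(\langle x_1,h\rangle)\Big|\le32\sqrt k\;\mathbb E\Big\|\frac1N\sum_i\varepsilon_ix_i\Big\|_\infty\le C(\tau)\sqrt{\frac{k\log p}N}.$$
By the bounded differences inequality, the supremum is at most $r\theta/8$ with high probability. Set $\kappa=r\theta/4$. Since $|t|\ge r-\phi(t)$, every admissible $I$ satisfies
$$\frac1N\sum_{i\in I}|\langle x_i,h\rangle|\ge3\kappa\qquad(h\in K,\ \|h\|_*=1).\tag{9}$$

*Conclusion.* Set $\epsilon_0=(\kappa/22)^2$ and let $O\subseteq I$ be the exceptional indices. By (8) and Cauchy–Schwarz, $N^{-1}\sum_{i\in O}|\langle x_i,h\rangle|\le\kappa$ on $K$. Moving from $\beta$ to $\beta+h$ increases (7) by at least
$$\frac1N\Big(\sum_{i\in I\setminus O}|\langle x_i,h\rangle|-\sum_{i\in O}|\langle x_i,h\rangle|\Big)+\frac\kappa{4\sqrt k}\big(\|h\|_1-2\sqrt k\|h\|_2\big).$$
Let $h$ lie on the boundary of $K$. If $\|h\|_*=1$, this expression is at least $\kappa-\kappa/2$ by (9). If $\|h\|_1=8\sqrt k$, it is at least $-\kappa+3\kappa/2$. The expression is positively homogeneous, so it is positive for every $h\ne0$. ∎

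**Lemma C.2.** Let $L=2$, $\sigma=0$ and $\gamma\le\mathbb P(z=1)\le1-\gamma$. Suppose we have a list of $O(1)$ unit vectors, independent of the data, one of which satisfies $|\langle v,\delta\rangle|\ge\gamma'$ for a constant $\gamma'\in(0,1)$. Then $O(k\log p)$ samples suffice for exact recovery in polynomial time, with high probability.

*Proof.* We use three independent batches and try every vector in the list. Consider the vector $v$ in the hypothesis.

*The first signal.* Let $\epsilon_1=\min\{\epsilon_0(1/4),1/4\}$. Choose $R$ with $\mathbb P(|N(0,1)|>R)\le\epsilon_1/4$, and put $\tau=(R+2)/\gamma'$. Keep the samples with $\langle x,v\rangle\in[\tau,\tau+1]$. With high probability, their number $N$ is a constant fraction of the batch.

Put $m_l=\tau\langle v,\beta_l\rangle$, so that $|m_1-m_2|\ge2R+4$. The component of $x$ orthogonal to $v$ is still standard Gaussian. So with high probability, all but $\epsilon_1N$ of the retained samples satisfy $|u_l-m_l|\le R+1$ for both $l$. Call these samples typical.

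Let $l$ be a most frequent label among the retained samples, and let $m$ be an integer nearest to $m_l$. The set $I=\{i:|y_i-m|\le R+2\}$ contains every typical sample with label $l$ and no typical sample with the other label. Thus $|I|\ge N/4$, and at most $\epsilon_1N$ of its members have the other label. By Lemma C.1, the program (7) returns $\beta_l$. Trying all integers $|m|\le\tau+1$ gives $O(1)$ candidates that include $\beta_l$.

*The second signal.* For each candidate, discard the samples of the second batch that it fits exactly. Solve (7) on the rest, with $\theta=\gamma/2$. For the candidate $\beta_l$, the remaining samples are almost surely those with the other label. They form at least a $\gamma/2$ fraction with high probability. Lemma C.1 holds uniformly over subsets, so it returns the other signal.

*Selection.* Output a candidate pair for which every sample of the third batch is fitted exactly by one of the two vectors. The true pair passes. A pair that omits $\beta_l$ almost surely fails on every sample with label $l$, and both labels occur with high probability. ∎

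### C.3 Finding a correlated direction

*Proof of Theorem 2.7.* It suffices to construct the list required by Lemma C.2. Let $e_\delta=\delta/b$, and let $\varepsilon>0$ be sufficiently small in terms of $\gamma$ and $B$. Each estimate below uses a fresh batch and holds with high probability.

*Case (b).* For a response gate, the range of $M=\mathbb E[y^2(xx^\top-I)]$ lies in the span of the signals. So $M$ has rank at most two and at most $4k^2$ nonzero entries. Its operator norm is bounded by an absolute constant.

Estimate each entry within $\varepsilon/k$, and set estimates of magnitude at most $\varepsilon/k$ to zero. The resulting symmetric matrix is within $4\varepsilon$ of $M$ in Frobenius norm. Its best rank-two approximation $\sum_{i=1}^2\lambda_iv_iv_i^\top$ is therefore within $8\varepsilon$ of $M$. By (6),
$$\sum_{i=1}^2\lambda_i\langle v_i,e_\delta\rangle^2\ge\tfrac14-8\varepsilon.$$
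The $\lambda_i$ are bounded and $b^2\ge\frac23$, so $\{v_1,v_2\}$ is a suitable list.

*Case (a).* Condition (2) implies $b\ge\gamma$. Let $e_\mu=\mu/a$. For a response gate,
$$\nu:=\mathbb E[x\operatorname{sign}(y)]=\alpha e_\mu+\alpha'e_\delta.$$
Here $\|\nu\|_2\le1$, and $\alpha\ge\gamma/2$ by Lemma A.2.

Estimate each coordinate within $\varepsilon/\sqrt k$, and set estimates of magnitude at most $\varepsilon/\sqrt k$ to zero. Call the result $\hat\nu$ and its support $T$. Then $|T|\le2k$ and $\|\hat\nu-\nu\|_2\le3\varepsilon$. Moreover, $T$ contains every $j$ with $|\nu_j|>2\varepsilon/\sqrt k$.

Put $v_1=\hat\nu/\|\hat\nu\|_2$ in the list. If $|\alpha'|\ge4\varepsilon$, then $|\langle v_1,\delta\rangle|\ge\varepsilon\gamma/2$, as required.

Suppose instead that $|\alpha'|<4\varepsilon$. Then $\|\hat\nu-\alpha e_\mu\|_2\le7\varepsilon$, so $\|v_1-e_\mu\|_2\le28\varepsilon/\gamma$. Flatness gives $\|e_\delta\|_\infty\le\sqrt{B/k}$. Hence every $j$ with $|\mu_j|\ge\gamma/\sqrt k$ satisfies
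$$|\nu_j|\ge\frac{\gamma^2/2-4\varepsilon\sqrt B}{\sqrt k}>\frac{2\varepsilon}{\sqrt k}.$$
All these indices belong to $T$, so (2) gives $\|\delta_T\|_2\ge\gamma$.

For each $a'\in\varepsilon\mathbb Z\cap[0,1]$, put $\hat\mu=a'v_1$. Using a fresh batch of size $N$, add to the list a top eigenvector of
$$\hat A=-\frac1N\sum_i\cos\big(y_i-\langle x_i,\hat\mu\rangle\big)\big(x_{i,T}x_{i,T}^\top-I\big).$$
The algorithm does this regardless of $\alpha'$. One of these choices has $\|\hat\mu-\mu\|_2\le29\varepsilon/\gamma$, and we fix that choice.

Whatever the label, $\cos(y-\langle x,\mu\rangle)=\cos d$. Gaussian integration by parts gives
$$-\mathbb E\big[\cos(d)(x_Tx_T^\top-I)\big]=e^{-b^2/2}\delta_T\delta_T^\top.$$
Cosine is 1-Lipschitz. By Cauchy–Schwarz, replacing $\mu$ by $\hat\mu$ changes this expectation by at most $\sqrt2\|\hat\mu-\mu\|_2$ in operator norm.

For a fixed unit vector, the quadratic form of $\hat A$ is an average of independent subexponential variables of bounded norm. Bernstein's inequality and a $\frac14$-net of size $9^{2k}$ give $\|\hat A-\mathbb E\hat A\|_{\rm op}\le\varepsilon$ when $N\ge Ck\log p$. Therefore
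$$\big\|\hat A-e^{-b^2/2}\delta_T\delta_T^\top\big\|_{\rm op}\le43\varepsilon/\gamma.$$
Its top eigenvector $v$, extended by zero outside $T$, satisfies
$$\langle v,\delta\rangle^2\ge\gamma^2-86\sqrt e\,\varepsilon/\gamma\ge\gamma^2/4.$$
The list has $O(1/\varepsilon)$ elements, and Lemma C.2 completes the proof. ∎
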